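# The optimal robustness of classifiers to semi-random noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Fawzi, Moosavi-Dezfooli and Frossard introduced *semi-random* noise, in which an adversary picks the worst perturbation inside a random $m$-dimensional subspace of $\mathbb R^d$. They showed that a classifier with nearly flat boundaries withstands about $\sqrt{d/m}$ times more of this noise than of adversarial noise. We ask how much the *best* classifier can withstand, whatever its boundaries, if it must separate $L$ balanced classes in the unit ball. For $L\to\infty$, $\ln L=o(d)$ and every $m$, we prove that the answer is

$$(1+o(1))\sqrt{\frac{d}{m\,v(v+1)}},\qquad\text{where } v>1 \text{ solves }\ v^2-v-\ln v=\frac{2\ln L}{m}.$$

Above this level, the accuracy of every classifier on every such data distribution tends to zero. Below it, one affine classifier on nearly orthogonal data has accuracy tending to one, and the same classifier works for all $m$. The formula joins Shannon's limit for random noise to Rankin's limit for adversarial noise.

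## 1 Introduction

Classifiers that are easily fooled by worst-case perturbations [1] often tolerate much larger random ones. To connect these observations, Fawzi, Moosavi-Dezfooli and Frossard [2] confined the adversary to a random subspace of dimension $m$. Under a bound on the curvature of the decision boundary, they compared the resulting robustness with $\sqrt{d/m}$ times the distance to that boundary.

Their analysis describes a given, nearly flat classifier. It leaves open whether a curved classifier could do better. This is plausible: when $m<d/2$, generic $m$-dimensional discs around two datapoints never meet, however large they are. The role of the number of classes $L$ is also left open, since $L$ enters [2] through a union bound.

We determine the largest semi-random robustness that any $L$-class classifier can have. Our contributions are the following.

- We show that an affine classifier on nearly orthogonal data attains the robustness displayed in the abstract. Neither the classifier nor the data depend on $m$.
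- We prove a matching upper bound, with the same constant, for all measurable classifiers and all balanced data in the unit ball. This is the main result. Curvature therefore cannot improve the optimum to leading order.
- We deduce that optimal adversarial robustness is compatible with the exact $\sqrt{d/m}$ law if and only if $\ln L=o(m)$.

The two ends of our formula are classical. For Gaussian noise the limit is Shannon's capacity at low signal-to-noise ratio [3], and for worst-case noise it follows from Rankin's packing bound [4]. For $L\le d+1$, the regular simplex was recently proved to be exactly optimal under Gaussian noise by Mulgund [5], and under radially decreasing noise densities by Jin, Li, Tan and Wang [6]. In those results no adversary acts after the randomness is drawn. Myopic channels [7] also lie between random and worst-case noise, but they limit the adversary's knowledge and leave its directions free. In learning theory, [8] bounds the fooling rate of subspace attacks under regularity conditions on the classifier, and [9] bounds the adversarial robustness of arbitrary classifiers for smoothly generated data. To our knowledge, the optimal semi-random robustness has not been studied.

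Our proof borrows several ideas. Couplings between classes were used to bound adversarial risk in [10]. Drawing two datapoints compatible with one observation is in the spirit of the Elias bound in coding theory. We also use reflection coupling [11] and Eldan's localization lemma [12], in the form given by El Alaoui and Montanari [13]. The new ingredients are an observation that yields the sharp constant, and a proof that reflection nearly preserves the law of this observation.

## 2 Definitions and notations

A *classifier* is any Borel map $\hat k:\mathbb R^d\to\{1,\dots,L\}$. Norms are Euclidean for vectors and operator norms for matrices, unless marked otherwise. As in [2], the robustness at $x$ along a subspace $\mathcal S$ is

$$\|r^*_{\mathcal S}(x)\|=\inf\{\|r\|: r\in\mathcal S,\ \hat k(x+r)\ne\hat k(x)\}.$$

The choice $\mathcal S=\mathbb R^d$ gives the adversarial robustness $\|r^*(x)\|$. A *random subspace* is uniformly distributed among the subspaces of its dimension.

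All objects may depend on $d$. Limits are taken along any sequence with

$$L\to\infty,\qquad \ln L=o(d),\qquad 1\le m\le d. \tag{1}$$

The *data* are a random point $X$ with a label $Y$. We call them *balanced* if

$$\|X\|\le1,\qquad \max_k\mathbb P(Y=k)\le L^{-1+o(1)}. \tag{2}$$

For example, the classes may be equally likely. Nothing is assumed about their shapes. Data in any other ball are covered by translating and scaling.

Let $D(x,\mathcal S,t)=\{x+r:r\in\mathcal S,\ \|r\|\le t\}$. For a random $m$-dimensional subspace $\mathcal S$ independent of the data, the *semi-random accuracy* is

$$\operatorname{Acc}_m(t)=\mathbb P\big(\hat k=Y\text{ throughout }D(X,\mathcal S,t)\big).$$

The event is coanalytic, so its probability is defined. Up to ties, it says that $X$ is correctly classified and $\|r^*_{\mathcal S}(X)\|>t$.

The function $\varphi(v)=\frac12(v^2-v-\ln v)$ increases from $0$ to $\infty$ on $[1,\infty)$. Define $v$, the *effective dimension* $M$ and the *critical radius* $\rho$ by

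$$m\,\varphi(v)=\ln L,\qquad M=m\,v(v+1),\qquad \rho=\rho(d,m,L)=\sqrt{d/M}. \tag{3}$$

We always have $M\ge\max(2m,2\ln L)$. Moreover, $M\sim2m$ if $\ln L=o(m)$, and $M\sim2\ln L$ if $m=o(\ln L)$.

## 3 Robustness attained by affine classifiers

Take unit vectors $x_1,\dots,x_L$ with $\mu:=\max_{j\ne k}|\langle x_j,x_k\rangle|\to0$. For $L\le d$ they can be orthonormal. In general, independent uniform unit vectors have $\mu\le\sqrt{6\ln L/d}$ with probability tending to one.

**Theorem 1.** *Let $Y$ be uniform, let $X=x_Y$, and let $\hat k(x)=\arg\max_k\langle x_k,x\rangle$. Under (1), for every fixed $\varepsilon\in(0,1)$,*

$$\operatorname{Acc}_m\big((1-\varepsilon)\rho\big)\to1 .$$

The proof is in Appendix A.1. For this classifier $\|r^*(X)\|\to1/\sqrt2$. The affine bound [2, Theorem 1] therefore gives a similar guarantee with $M$ replaced by $2(m+2\sqrt{m\ln L}+2\ln L)$. That has the right order but in general the wrong constant. All the boundary normals $x_j-x_Y$ share the component $-x_Y$, and the union bound becomes sharp once we condition on the projection of this component.

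## 4 Limits on the robustness of general classifiers

### 4.1 Coupling two classes

The accuracy depends only on the law of one datapoint and one subspace. We may therefore correlate two such pairs as we like. The next statement, which involves no classifier, says that beyond the critical radius their discs can be brought almost into contact.

**Proposition 1.** *Assume (1) and (2), with $\|X\|=1$ and $v$ converging to a finite limit. Fix $\varepsilon,\theta>0$ and let $t\ge(1+\varepsilon)\rho$. There is a coupling of $(X,Y,\mathcal S)$ with a triple $(X',Y',\mathcal S')$ of the same law such that, with probability tending to one,*

$$Y\ne Y'\qquad\text{and}\qquad\operatorname{dist}\big(D(X,\mathcal S,t),D(X',\mathcal S',t)\big)\le\theta .$$

The proof is in Appendix A.2. We plant $X$ in a matrix that spans $\mathcal S$, so weakly that slightly fewer than $\ln L$ nats are revealed. A second datapoint $X'$, drawn from the posterior distribution, then has a different label. The planting is designed so that the disc around $X$ essentially reaches the hyperplane bisecting $X$ and $X'$.

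For a nearest-neighbor rule this would be enough, but a general classifier can ignore the bisector. We therefore reflect the disc in it. The reflected subspace need not be uniform, because $X'$ depends on $\mathcal S$. The logarithmic Sobolev inequality shows that a negligible correction restores the correct law.

### 4.2 The optimal robustness

**Theorem 2.** *Under (1), for all balanced data, all classifiers and every fixed $\varepsilon>0$,*

$$\operatorname{Acc}_m\big((1+\varepsilon)\rho\big)\to0 .$$

The proof is in Appendix A.3. Together, the two theorems identify $\rho$ as a sharp threshold. At $m=1$ it is asymptotic to Shannon's value $\sqrt{d/(2\ln L)}$, and at $m=d$ it tends to Rankin's value $1/\sqrt2$.

Two simpler guesses for $M$ come from the standard attacks in coding theory (see [7]). Pushing towards one other datapoint suggests $2m$. Cancelling part of the signal and leaving the rest to random noise suggests $(\sqrt m+\sqrt{2\ln L})^2$. Both are strictly too small when $m$ and $\ln L$ are comparable. For the second guess, this follows from $\sqrt{v^2+v}-\sqrt{v^2-v}>1$.

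Theorem 2 also constrains the ratio $\beta$ that is measured in the experiments of [2].

**Corollary 1.** *Assume (1) and (2). Suppose that, with probability bounded away from zero, $X$ is correctly classified, $\|r^*(X)\|\ge r$, and $\|r^*_{\mathcal S}(X)\|\ge\beta\sqrt{d/m}\,\|r^*(X)\|$. Then*

$$\beta r\le\frac{1+o(1)}{\sqrt{v(v+1)}} .$$

Indeed, the accuracy is then bounded below at every radius less than $\beta r\sqrt{d/m}$. By Theorem 1 the bound is attained with $r\to1/\sqrt2$. Thus the best ratio available at optimal adversarial robustness is $\sqrt{2/(v(v+1))}$, which tends to one exactly when $\ln L=o(m)$. Table 1 evaluates these formulas.

| $\ln L/m$ | 0.01 | 0.1 | 1 | 10 |
|---|---|---|---|---|
| Larger of the two guesses for $M/m$ | 2.00 | 2.09 | 5.83 | 29.9 |
| **True value of $M/m$** | **2.36** | **3.28** | **7.31** | **32.0** |
| Bound on $M/m$ from [2, Theorem 1] | 2.44 | 3.66 | 10.0 | 54.6 |
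| Best $\beta$ at optimal adversarial robustness | 0.92 | 0.78 | 0.52 | 0.25 |

*Table 1: The effective dimension and the loss relative to the $\sqrt{d/m}$ law.*

## 5 Conclusion

For a growing, subexponential number of classes, we have found the optimal robustness to semi-random noise with its sharp constant, at every subspace dimension. One affine classifier is asymptotically optimal against random noise, adversarial noise and all the semi-random regimes between them. The optimum is taken over the data as well as the classifier, so a particular dataset may allow less. We have not treated exponentially many classes. For $m=d$, that case is the problem of the optimal rate of spherical codes.

## Appendix

We write "w.h.p." for "with probability tending to one", and $o_P$, $O_P$ for orders in probability. A *standard* vector or matrix has independent $N(0,1)$ entries. The orthogonal projection onto $\mathcal S$ is $P_{\mathcal S}$. The known facts (F1)–(F6) are stated in Appendix A.4.

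By passing to subsequences, we may assume throughout that $v\to v_0\in[1,\infty]$. If $v_0=1$, then $\ln L=o(m)$. If $v_0>1$, then $m=O(\ln L)=o(d)$. If $v_0<\infty$, then $m\to\infty$.

### A.1 Proof of Theorem 1 (affine classifiers)

Condition on $Y=k$. The estimates below are uniform in $k$. For $j\ne k$, put $q_j=\langle x_j,x_k\rangle$ and $\Delta_j=x_j-x_k$. Class $j$ scores at least as much as class $k$ at $x_k+r$ exactly when $\langle\Delta_j,r\rangle\ge1-q_j$. Since $|q_j|\le\mu\to0$, it suffices to prove

$$\max_{j\ne k}\|P_{\mathcal S}\Delta_j\|^2\le(1+o_P(1))\,M/d. \tag{4}$$

If $v_0=1$, apply (F2) with $s=2\ln L=o(m)$ and take a union bound. This gives (4), because $\|\Delta_j\|^2\le2+2\mu$ and $M\ge2m$.

If $v_0>1$, let $\mathcal S$ be the range of a standard $d\times m$ matrix $G$. By (F1), simultaneously for all $j$,

$$\|P_{\mathcal S}\Delta_j\|\le(1+o_P(1))\|G^\top\Delta_j\|/\sqrt d .$$

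Put $g=G^\top x_k$. Then $G^\top\Delta_j=\sqrt{1-q_j^2}\,h_j-(1-q_j)g$, where each $h_j$ is standard and independent of $g$. Hence

$$\|G^\top\Delta_j\|\le(1+\mu)\|h_j-g\|+2\mu\|g\|,$$

and the last term is $o_P(\sqrt M)$.

Let $\lambda=1-1/v$, so that $\lambda M=m(v^2-1)$. A Gaussian integral gives

$$\mathbb E\big[e^{\lambda\|h_j-g\|^2/2}\mid g\big]=v^{m/2}e^{(v-1)\|g\|^2/2}.$$

By (3), $Lv^{m/2}=e^{m(v^2-v)/2}$. For fixed $\eta>0$, Markov's inequality and a union bound now give

$$\mathbb P\Big(\max_j\|h_j-g\|^2>(1+\eta)M\ \Big|\ g\Big)\le\exp\Big(\frac\lambda2\big[v(\|g\|^2-m)-\eta M\big]\Big).$$

Here $v(\|g\|^2-m)=O_P(\sqrt M)$, while $M\to\infty$ and $\lambda$ is bounded away from zero. The right side thus tends to zero in probability, which proves (4). ∎

### A.2 Proof of Proposition 1 (the coupling)

We start with the usual change-of-measure form of the strong converse [14].

**Lemma 1.** *Let the data be balanced. Suppose that, given $(X,Y)$, an observation $O$ has density $\Lambda(X,\cdot)$ with respect to a probability measure $Q$. Suppose also that $\ln\Lambda(X,O)\le(1-c)\ln L$ w.h.p., for a fixed $c>0$. If $Y'$ is generated from $O$ and independent randomness, then $Y'\ne Y$ w.h.p.*

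*Proof.* If $O$ were drawn from $Q$ independently of the data, the event $Y'=Y$ would have probability at most $\max_k\mathbb P(Y=k)$. Therefore

$$\mathbb P\big(Y'=Y,\ \Lambda(X,O)\le L^{1-c}\big)\le L^{1-c}L^{-1+o(1)}\to0.\qquad∎$$

Steps 1–5 prove the proposition for $1<v_0<\infty$. Step 6 treats $v_0=1$.

**Step 1: the observation.** Fix $a\in(1,v_0)$ with $(1+\varepsilon)^2a(a+1)>v_0(v_0+1)$, and set

$$\lambda=1-1/a,\qquad\sigma=\big(m\,a(a+1)\big)^{-1/2}.$$

Let $G\in\mathbb R^{d\times m}$, $\xi\in\mathbb R^m$ and $Z\in\mathbb R^d$ be standard, and independent of each other and of the data. Let $\mathcal S$ be the range of $G$. Since $m=o(d)$, (F1) and the choice of $a$ give

$$\sigma\|G\|\le t\quad\text{w.h.p.} \tag{5}$$

For a deterministic $\tau\in[0,\sqrt{\ln L}]$ to be chosen in Step 2, define

$$g=G^\top X,\qquad W=G+X(\sqrt a\,\xi-ag)^\top,\qquad V=\sqrt\tau X+Z .$$

The observation is $O=(g,W,V)$. For a unit vector $x$, put $z(x)=W^\top x-g$. Then

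$$z(X)=\sqrt a\,\xi-ag\sim N\big(0,a(a+1)I_m\big),\qquad G=W-Xz(X)^\top=P_{X^\perp}W+Xg^\top. \tag{6}$$

Given the data, $g$ is standard. Given also $g$, the matrix $P_{X^\perp}W$ is the projection of a standard matrix, and $W^\top X$ is an independent $N(-(a-1)g,aI_m)$ vector. So, with respect to the law $Q$ under which $g,W,V$ are independent and standard, the density of $O$ given $X=x$ is

$$\Lambda(x,O)=\ell(W^\top x)\,e^{\sqrt\tau\langle V,x\rangle-\tau/2},\qquad \ell(w)=a^{-m/2}\exp\Big(\frac{\|w\|^2}{2}-\frac{\|w+(a-1)g\|^2}{2a}\Big).$$

We will use the identity

$$\nabla\ln\ell(w)=\lambda(w-g). \tag{7}$$

The vector $W^\top X$ has law $N(0,(a^2-a+1)I_m)$. By the law of large numbers,

$$\ln\ell(W^\top X)=-\frac m2\ln a+\frac{\|W^\top X\|^2-\|\xi\|^2}{2}=m\varphi(a)+o_P(m).$$

The other factor of $\Lambda(X,O)$ has logarithm $\tau/2+\sqrt\tau\langle Z,X\rangle=o_P(\ln L)$. Since $\varphi(a)<\varphi(v_0)$, Lemma 1 applies to $O$.

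**Step 2: posterior samples.** Let $\bar x$ and $\Sigma$ be the mean and covariance of $X$ given $O$. Apply (F6) conditionally on $(g,W)$, and average. We can then choose $\tau\le\sqrt{\ln L}$ so that

$$\mathbb E\|\Sigma\|_F^2\le(\ln L)^{-1/2}\to0 .$$

Given $O$, draw $(X',Y')$ and $(X'',Y'')$ from the posterior law of the data, independently of each other and of $(X,Y)$. Each of the three pairs has the same joint law with $O$. By Lemma 1, $Y'\ne Y$ w.h.p.

Put $q=\langle X,X'\rangle$ and $\Delta=X'-X$, so that $\|\Delta\|^2=2(1-q)$. Conditional independence gives

$$\mathbb E\big[(q-\|\bar x\|^2)^2\mid O\big]=\|\Sigma\|_F^2+2\bar x^\top\Sigma\bar x,\qquad \mathbb E\big[\langle X'',\Delta\rangle^2\mid O\big]\le2\|\Sigma\|_F .$$

Consequently,

$$q\ge-o_P(1),\qquad\mathbb E\langle X'',\Delta\rangle^2\to0. \tag{8}$$

If $\|\Delta\|\le\theta$, the centers of the two discs are already close enough. By (8), it therefore remains to handle the event

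$$E=\{\|\Delta\|>\theta,\ q\ge-1/(2a)\}.$$

When $\Delta\ne0$, let $e=\Delta/\|\Delta\|$ and $R=I-2ee^\top$. The reflection $R$ exchanges $X$ and $X'$, and $\langle X,e\rangle=-\|\Delta\|/2$.

**Step 3: reaching the bisector.** By (6), $G^\top\Delta=z(X')-q\,z(X)$. The vectors $z(X)$ and $z(X')$ have the same law, so both $\sigma\|z(X)\|$ and $\sigma\|z(X')\|$ tend to one in probability. The triangle inequality and (8) give

$$\sigma\|G^\top\Delta\|\ge1-|q|-o_P(1)\ge\tfrac12\|\Delta\|^2-o_P(1).$$

On $E$ we may divide by $\|\Delta\|$, obtaining $\sigma\|G^\top e\|\ge\|\Delta\|/2-o_P(1)$. Hence some multiple $u$ of $G^\top e$ with $\|u\|\le1$ satisfies, on $E$,

$$p:=X+\sigma Gu,\qquad\|Rp-p\|=2|\langle p,e\rangle|=o_P(1). \tag{9}$$

**Step 4: the observation is nearly symmetric.** On $E$, write $W=W_\perp+eb^\top$, where $b=W^\top e$ and $W_\perp=P_{e^\perp}W$. Then $RW=W_\perp-eb^\top$. Let $\nu$ be the conditional law of $b$ given

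$$\mathcal F=(X,Y,X',Y',g,V,W_\perp).$$

We show that $\nu$ is close to a centered Gaussian law.

Let $\bar\Lambda(o)$ be the average of $\Lambda(x,o)$ over the law of $X$. Relative to the product of $Q$ and two copies of the data law, $((X,Y),(X',Y'),O)$ has density $\Lambda(x,o)\Lambda(x',o)/\bar\Lambda(o)$. So the Lebesgue density of $\nu$ is proportional to

$$e^{-\|b\|^2/2}\ \frac{\ell(w_0-sb)\,\ell(w_0+sb)}{\bar\Lambda(g,W_\perp+eb^\top,V)},\qquad w_0=\tfrac12W_\perp^\top(X+X'),\quad s=\tfrac12\|\Delta\| .$$

By (7), $\ln\ell$ is quadratic with Hessian $\lambda I$. The numerator therefore equals $\ell(w_0)^2e^{\lambda s^2\|b\|^2}$. Since $2s^2=1-q$, we conclude that

$$\frac{d\nu}{d\gamma}\propto\frac1{\bar\Lambda},\qquad\gamma=N(0,J^{-1}I_m),\qquad J=1-\lambda(1-q)=\frac1a+\lambda q\ge\frac1{2a}.$$

The data are bounded, so we may differentiate $\bar\Lambda$ under the integral. By (7),

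$$\nabla_b\ln\bar\Lambda=\lambda\,\mathbb E\big[\langle X'',e\rangle\,z(X'')\mid O,X,X'\big].$$

Now apply (F5), then the Jensen and Cauchy–Schwarz inequalities:

$$\mathbb E\big[\mathbf 1_E\,\mathcal W_2(\nu,\gamma)^2\big]\le4a^2\,\mathbb E\big[\mathbf 1_E\langle X'',e\rangle^2\|z(X'')\|^2\big]\le4a^2\sqrt{\mathbb E\big[\mathbf 1_E\langle X'',e\rangle^4\big]\ \mathbb E\|z(X'')\|^4}.$$

On $E$ we have $\langle X'',e\rangle^4\le\langle X'',e\rangle^2\le\theta^{-2}\langle X'',\Delta\rangle^2$, and the last quantity has mean $o(1)$ by (8). Also $\mathbb E\|z(X'')\|^4=O(m^2)$ by (6). Thus

$$\mathbb E\big[\mathbf 1_E\,\mathcal W_2(\nu,\gamma)^2\big]=o(m). \tag{10}$$

**Step 5: the second subspace.** The law $\gamma$ is invariant under $b\mapsto-b$. So $\nu$ is within distance $2\mathcal W_2(\nu,\gamma)$ of its own image under this map. Optimal couplings can be chosen measurably [15, Corollary 5.22]. By (10), we can therefore construct on $E$ a vector $b'$, also with conditional law $\nu$ given $\mathcal F$, such that

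$$\mathbb E\big[\mathbf 1_E\|b+b'\|^2\big]=o(m). \tag{11}$$

Put $W'=W_\perp+eb'^\top$ on $E$, and $W'=W$ elsewhere. Define

$$G'=P_{X'^\perp}W'+X'g^\top,\qquad\mathcal S'=\operatorname{range}G'.$$

By construction, $(X',Y',g,W')$ has the law of $(X',Y',g,W)$, which is the law of $(X,Y,g,W)$. By (6), $(X',Y',G')$ then has exactly the law of $(X,Y,G)$. In particular, (5) also holds for $G'$.

On $E$ we have $RG=P_{X'^\perp}RW+X'g^\top$, so

$$\|G'-RG\|\le\|W'-RW\|=\|b+b'\|.$$

Let $p'=X'+\sigma G'u$. Since $Rp=X'+\sigma RGu$, equations (9) and (11) give, on $E$,

$$\|p'-p\|\le\sigma\|b+b'\|+\|Rp-p\|=o_P(1).$$

By (5), outside an event of vanishing probability, $p\in D(X,\mathcal S,t)$ and $p'\in D(X',\mathcal S',t)$. This finishes the case $v_0>1$.

**Step 6: the case $v_0=1$.** Use the observation $O=V$ alone. Its log-density is $o_P(\ln L)$, so Step 2 again gives $Y'\ne Y$ w.h.p. and $\|\Delta\|^2\le2+o_P(1)$.

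Draw $\mathcal S$ independently of everything else. Put $\mathcal S'=R\mathcal S$, or $\mathcal S'=\mathcal S$ if $\Delta=0$. Given the two labelled points, both subspaces are uniform. If $\Delta=0$, the discs coincide. Otherwise, (F2) and $M\sim2m$ give

$$t\|P_{\mathcal S}e\|\ge\frac{1+\varepsilon-o_P(1)}{\sqrt2}.$$

Outside an event of vanishing probability, this exceeds $\|\Delta\|/2$. The first disc then contains a point of $e^\perp$. That point is fixed by $R$, so it also lies in the second disc. ∎

### A.3 Proof of Theorem 2 (general classifiers)

Proposition 1 brings two discs close but need not make them meet. The next lemma closes the gap, at the cost of a small fraction of the dimensions. For a standard $d\times n$ matrix $H$, a Borel set $A$ and $\sigma>0$, put

$$\psi(y,A)=\mathbb P\big(y+\sigma Hu\in A\text{ for all }\|u\|\le1\big).$$

**Lemma 2.** *If $n\ge3$ and $A,A'$ are disjoint Borel sets, then for all $y,y'$,*

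$$\min\{\psi(y,A),\psi(y',A')\}\le\frac{\|y-y'\|^2}{4\sigma^2(n-2)}+\frac1{\sqrt{n-1}} .$$

*Proof.* If $y=y'$, the left side is zero. Otherwise let $e=(y'-y)/\|y'-y\|$ and $c=(y+y')/2$. After exchanging the roles of $(y,A)$ and $(y',A')$ if necessary, the set

$$B=\{z\in e^\perp:c+\sigma z\notin A\}$$

has standard Gaussian measure $\pi\ge1/2$ in $e^\perp$.

Condition on $h=H^\top e$, which is independent of $H_\perp=P_{e^\perp}H$. Let $s=\|y-y'\|/(2\sigma\|h\|)$, and suppose that $s<1$. For $\omega$ uniform on the unit sphere of $h^\perp$, define

$$u_\omega=s\,h/\|h\|+\sqrt{1-s^2}\,\omega .$$

This is a unit vector, and $y+\sigma Hu_\omega=c+\sigma H_\perp u_\omega$. The event defining $\psi(y,A)$ therefore forces $N:=\mathbb E_\omega\mathbf 1_B(H_\perp u_\omega)$ to vanish.

Given $h$, the mean of $N$ is $\pi$. With $\omega'$ an independent copy of $\omega$, (F4) bounds its variance by

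$$\pi(1-\pi)\,\mathbb E|\langle u_\omega,u_{\omega'}\rangle|\le\pi^2\big(s^2+(n-1)^{-1/2}\big).$$

By Chebyshev's inequality, the event has conditional probability at most $s^2+(n-1)^{-1/2}$. This bound is trivial if $s\ge1$. Now average over $h$, using $\mathbb E\|h\|^{-2}=1/(n-2)$. ∎

*Proof of Theorem 2 when $v_0=\infty$.* Here $M\sim2\ln L$. Let $Z$ be the first column of a standard matrix spanning $\mathcal S$, and let $\sigma=(1+\varepsilon/2)/\sqrt{2\ln L}$. W.h.p. the point $X+\sigma Z$ lies in $D(X,\mathcal S,(1+\varepsilon)\rho)$. Relative to the standard Gaussian law, the observation $O=X/\sigma+Z$ satisfies

$$\ln\Lambda(X,O)=\frac{\|X\|^2}{2\sigma^2}+\frac{\langle X,Z\rangle}{\sigma}\le\frac{\ln L}{(1+\varepsilon/2)^2}+O_P(\sqrt{\ln L}).$$

Lemma 1 gives $\hat k(X+\sigma Z)\ne Y$ w.h.p. ∎

*Proof of Theorem 2 when $v_0<\infty$.* We first reduce to $\|X\|=1$. Append the coordinate $\sqrt{1-\|X\|^2}$ to $X$, and let the classifier ignore it. A random $m$-dimensional subspace of $\mathbb R^{d+1}$ projects onto one of $\mathbb R^d$, and projection does not increase norms. The accuracy therefore does not decrease. The critical radius changes by a factor $1+o(1)$, which is absorbed by decreasing $\varepsilon$.

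Let $t=(1+\varepsilon)\rho$. Suppose that $\operatorname{Acc}_m(t)\ge4\alpha$ along a subsequence, for a fixed $\alpha>0$.

**Splitting the subspace.** For a fixed small $\eta>0$, set

$$n=\lceil\eta m\rceil,\qquad m_1=m-n,\qquad t_1=(1-\eta)t,\qquad\sigma=\frac{\eta t}{3\sqrt d}.$$

The value of $v$ belonging to $m_1$ converges to $\varphi^{-1}(\varphi(v_0)/(1-\eta))$. By continuity, we can choose $\eta$ so that eventually

$$t_1\ge(1+\varepsilon/2)\,\rho(d,m_1,L). \tag{12}$$

Realize $\mathcal S$ as $\mathcal S_1+\operatorname{range}H$, where $\mathcal S_1$ is a random $m_1$-dimensional subspace and $H$ is an independent standard $d\times n$ matrix. By (F1), $\|H\|\le3\sqrt d$ w.h.p. In that case

$$y+\sigma Hu\in D(X,\mathcal S,t)\quad\text{for all }y\in D(X,\mathcal S_1,t_1)\text{ and }\|u\|\le1. \tag{13}$$

**The classes have separated cores.** Define

$$C_k=\{y:\psi(y,\hat k^{-1}(k))\ge\alpha\}.$$

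We have $n\to\infty$, and $\sigma^2n\ge\eta^3/(9v(v+1))$ is bounded away from zero. By Lemma 2, there is a fixed $\theta\in(0,1)$ such that eventually

$$\operatorname{dist}(C_j,C_k)\ge3\theta\quad\text{for all }j\ne k. \tag{14}$$

**Many discs stay near their cores.** Put

$$F(x,k,\mathcal S_1)=\max_{y\in D(x,\mathcal S_1,t_1)}\min\{1,\operatorname{dist}(y,C_k)\},$$

which is continuous in $(x,\mathcal S_1)$. If $F(X,Y,\mathcal S_1)>0$, the smaller disc contains a point outside $C_Y$. Given $(X,Y,\mathcal S_1)$, the probability that all the points $y+\sigma Hu$ in (13) receive the label $Y$ is then less than $\alpha$. Hence

$$4\alpha\le\mathbb P\big(F(X,Y,\mathcal S_1)=0\big)+\alpha+o(1).$$

It follows that the set

$$\mathcal G=\{(x,k):\mathbb P(F(x,k,\mathcal S_1)=0)\ge\alpha\}$$

eventually has probability at least $\alpha$ under the data law.

Write $\mathcal S_1=U\mathcal S_0$, with $\mathcal S_0$ fixed and $U$ uniform in $SO(d)$. For fixed $(x,k)$, the function $F$ is $t_1$-Lipschitz in $U$. By (F3), $\operatorname{Var}F=O(t_1^2/d)=O(1/M)$. For $(x,k)\in\mathcal G$ we also have $\alpha(\mathbb EF)^2\le\operatorname{Var}F$. Thus

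$$\sup_{(x,k)\in\mathcal G}\mathbb E\,F(x,k,\mathcal S_1)\to0. \tag{15}$$

**The contradiction.** The data conditioned on $\mathcal G$ are still balanced. By (12), Proposition 1 applies to them with $m_1$, $t_1$ and $\theta$. W.h.p. it produces different labels $Y,Y'$ whose discs are within distance $\theta$ of each other. By (15), w.h.p. every point of each disc is at distance less than $\theta$ from the corresponding core. Then $\operatorname{dist}(C_Y,C_{Y'})<3\theta$, contradicting (14). ∎

### A.4 Useful results

**(F1)** [16, Theorem II.13] Let $m\le d$ and $s>0$. With probability at least $1-2e^{-s^2/2}$, all singular values of a standard $d\times m$ matrix lie within $\sqrt m+s$ of $\sqrt d$.

**(F2)** [2, Lemma 2] Let $e$ be a unit vector and $\mathcal S$ a random $m$-dimensional subspace. For $s>0$,

$$\mathbb P\big(d\,\|P_{\mathcal S}e\|^2>m+2\sqrt{ms}+2s\big)\le2e^{-s}.$$

If $m\to\infty$, then $(d/m)\|P_{\mathcal S}e\|^2\to1$ in probability.

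**(F3)** [17, Chapter 5] A function on $SO(d)$ that is $K$-Lipschitz for the Frobenius norm has variance at most $CK^2/d$ under the uniform measure, where $C$ is universal.

**(F4)** [18] Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$. For square-integrable $f$,

$$|\operatorname{Cov}(f(Z),f(Z'))|\le|\varrho|\operatorname{Var}f(Z).$$

In any dimension this follows by expanding $f$ in Hermite polynomials.

**(F5)** [19, 20] Let $\gamma=N(0,J^{-1}I)$, and let $\nu$ be a probability measure with a smooth positive density relative to $\gamma$. The quadratic Wasserstein distance satisfies

$$\mathcal W_2(\nu,\gamma)^2\le\frac2J\,\mathrm{KL}(\nu\,\|\,\gamma)\le\frac1{J^2}\int\Big\|\nabla\ln\frac{d\nu}{d\gamma}\Big\|^2d\nu .$$

**(F6)** [13, Eq. (2.25)] Let $\|X\|\le1$, let $Z$ be standard and independent of $X$, and put $\Sigma_\tau=\operatorname{Cov}(X\mid\sqrt\tau X+Z)$. Then $\frac{d}{d\tau}\mathbb E\operatorname{tr}\Sigma_\tau=-\mathbb E\|\Sigma_\tau\|_F^2$. In particular, $\int_0^\infty\mathbb E\|\Sigma_\tau\|_F^2\,d\tau\le1$.
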